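# The Error Floor of Online Policy Optimization with Linear Features Has Exponent 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted Markov decision processes in which the Q-function of every policy is within $\eta$ of the span of $d$ known features. Let $H=1/(1-\gamma)$. Given a simulator or a well-chosen restart distribution, natural policy gradient methods reach an error floor of order $\sqrt d\,H\eta$, which is essentially the best possible. We determine the floor for a learner that must explore on its own. An online algorithm reaches $O(d^{3/4}H\eta)$ with polynomially many samples, without any concentrability, distribution mismatch or condition number coefficient. Conversely, for every $\delta>0$, reaching a floor below $d^{3/4-\delta}H\eta$ requires $\exp(d^{\Omega(\delta)})$ online samples. Thus the optimal exponent of the dimension is exactly $3/4$, and exploration cannot fully replace an exploratory restart distribution.

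**Keywords:** discounted Markov decision process, compatible function approximation, error floor, misspecification, exploration.

## 1 Introduction

The natural policy gradient (NPG) method (Kakade, 2001) with log-linear policies repeatedly fits the Q-function of its current policy by a linear combination of features. The fit is rarely exact, so convergence guarantees hold only up to an *error floor*. The size of this floor tells us how good the features must be for policy optimization to succeed.

The standard guarantees also depend on coverage. Agarwal et al. (2021) assume that episodes can be restarted from a distribution $\nu$ that covers the features visited by a good policy. Yuan et al. (2023) obtain linear convergence, with a floor that is further multiplied by distribution mismatch and concentrability coefficients, and they ask whether these can be improved. Without a good $\nu$, all these coefficients can be exponentially large.

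This raises a question that comes before the choice of algorithm or step size:

> If the features approximate the Q-function of every policy to accuracy $\eta$, and no coverage is supplied, what is the smallest error floor that can be reached with polynomially many samples?

With a simulator the answer is $\widetilde\Theta(\sqrt d\,H\eta)$ (Du et al., 2020; Lattimore et al., 2020; Yin et al., 2022; Weisz et al., 2022). The factor $\sqrt d$ is also attainable online when $\eta$ instead bounds the inherent Bellman error (Zanette et al., 2020). Moreover, Weisz et al. (2023) showed that all-policy realizability permits online learning, by reducing it to a linear MDP. These results suggest that the online answer should again be $\sqrt d\,H\eta$.

We show that the correct exponent is $3/4$.

### 1.1 Outline and Contributions

Section 2 describes the model. Section 3 states the approximation assumption and the one consequence of it that our algorithm needs.

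Section 4 gives an online algorithm with floor $O(d^{3/4}H\eta)$ (Theorem 1). Its sample complexity is polynomial and does not depend on the numbers of states and actions. Its running time is not polynomial.

Section 5 proves that no online algorithm with polynomial sample complexity has a smaller exponent (Theorem 2). This covers NPG with any step sizes, critic and exploration scheme. Both theorems also hold in the finite-horizon model (Corollary 2).

Section 6 discusses earlier work. The proofs are in the appendices.

## 2 Preliminaries on Markov Decision Processes

An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $P$, rewards $R\in[0,1]$ with mean $r(s,a)$, a discount factor $\gamma\in[0,1)$ and an initial state $s_0$. We write $z=(s,a)$, $H=1/(1-\gamma)$ and $Pf(z)=\sum_{s'}P(s'\mid z)f(s')$.

A *Markov policy* $\pi$ is a sequence of possibly randomized decision rules, one for each time step. Its expected discounted reward from $s$ is $V^\pi(s)$. If the first action is forced to be $a$, the corresponding value is $Q^\pi(s,a)$. We write $\pi^*$ for an optimal stationary policy, and $V^*,Q^*$ for its values.

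**Online interaction.** The learner knows $\mathcal S$, $\mathcal A$, $\gamma$ and a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. It can take an action in the current state and observe the reward and next state. It can also restart at $s_0$, but nowhere else. We count the number of transitions.

**Visitation probabilities.** Let $\mathsf D^\pi$ be the law of $(z_t,R_t,s_{t+1})$ when $\pi$ is run from $s_0$ and $t$ is drawn independently with probability $(1-\gamma)\gamma^t$. One sample from $\mathsf D^\pi$ costs $H$ transitions in expectation.

**Policy parametrization.** For $\theta\in\mathbb R^d$ define
$$
V_\theta(s)=\max_a\theta^\top\phi(s,a),\qquad 
\Delta_\theta(s)=\max_{a,b}\theta^\top\big(\phi(s,a)-\phi(s,b)\big).
$$
Let $\pi_\theta$ be the greedy policy, with ties broken in a fixed way. We call $\Delta_\theta(s)$ the *range* of $\theta$ at $s$. The Bellman residual of $\theta$ on a transition is
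$$
B_\theta(z,R,s')=\theta^\top\phi(z)-R-\gamma V_\theta(s').
$$

## 3 Compatible Function Approximation without Coverage

**Assumption 1 (Uniform approximation error).** For every Markov policy $\pi$ there is $\theta\in\mathbb R^d$ such that $\max_z|Q^\pi(z)-\theta^\top\phi(z)|\le\eta$.

This is the misspecified form of linear $q^\pi$-realizability. It implies that the approximation error $\epsilon_{\rm approx}$ in the Q-NPG analysis of Yuan et al. (2023) is at most $\eta^2$, for every $\nu$.

It is useful to recall where the factor $\sqrt d$ comes from. If $\nu$ is a G-optimal design for $\phi$, the least-squares fit of $Q^\pi$ under $\nu$ has uniform error at most $(1+\sqrt d)\eta$ (Lattimore et al., 2020). The NPG regret analysis converts this into a floor $O(\sqrt d\,H\eta)$.

An online learner has no such $\nu$. It must predict which policies reach unfamiliar states, and Assumption 1 supports such predictions only where the choice of action matters. Let $\Delta^*(s)=\max_aQ^*(s,a)-\min_aQ^*(s,a)$.

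**Lemma 1.** Under Assumption 1, for every $c:\mathcal S\to[-1,1]$ there is $w\in\mathbb R^d$ such that
$$\max_z\big|\gamma P(c\Delta^*)(z)-w^\top\phi(z)\big|\le2\eta .$$

The idea of this lemma is due to Weisz et al. (2023). The difficulty in using it is that $\Delta^*$ is unknown.

## 4 Analysis of Online Elimination with Linear Features

Our algorithm keeps a set of candidates for the parameter of $Q^*$, taken from a finite grid $\mathcal N$. In each round it plays the greedy policies of $10d$ random candidates. It then discards every candidate that contradicts the data or promises too little improvement.

An *experiment* $E$ is a probability distribution over transitions $(z,R,s')$, and $E[f]$ is the mean of $f$ under $E$. The algorithm uses empirical distributions as experiments. It also uses a finite class $\mathcal C$ of functions $\mathcal S\to[-1,1]$, constructed in Appendix B.

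**Definition 1.** A vector $\theta$ is *$\tau$-consistent* with a collection of experiments if both of the following hold.

- **(a)** $|E[B_\theta]|\le\tau$ for every $E$ in the collection.
- **(b)** For every $c\in\mathcal C$ there is $w\in\mathbb R^d$ such that, for every $E$ in the collection,
$$\big|E[\gamma c(s')\Delta_\theta(s')-w^\top\phi(z)]\big|\le\tau .$$

Condition (a) checks the Bellman equation. Condition (b) checks Lemma 1 with the candidate's range in place of $\Delta^*$. The following deterministic statement is the source of the exponent.

**Lemma 2 (Leave-one-out lemma).** Let $\tau>0$, let $\theta_1,\dots,\theta_{10d}\in\mathcal N$, and let $E_1,\dots,E_{10d}$ be experiments. Suppose that each $\theta_k$ is $\tau$-consistent with $\{E_j:j\ne k\}$. Then for some $k$,
$$E_k[B_{\theta_k}]\le80\,d^{3/4}\tau .$$

**Theorem 1.** Suppose that Assumption 1 holds with a known $\eta$, and let $\epsilon,p\in(0,1]$. With probability at least $1-p$, Algorithm 1 returns a deterministic stationary policy $\hat\pi$ with
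$$
V^*(s_0)-V^{\hat\pi}(s_0)\;\le\;\frac{324\,d^{3/4}\,\eta}{1-\gamma}+\epsilon .
$$
The algorithm is online and uses $\widetilde O(d^{13/2}H^5/\epsilon^2)$ transitions in expectation. Here $\widetilde O$ hides only powers of $\log(2dH/(\epsilon p))$.

The floor contains no coefficient that depends on the dynamics, and no bound on the norms of features or parameters is assumed. We have not optimized the constant or the sample complexity.

## 5 Analysis of Arbitrary Online Learners

**Theorem 2.** Fix $\delta\in(0,3/4)$ and let $d$ be sufficiently large in terms of $\delta$. Suppose that
$$d^\delta\le H\le\exp(d^{\delta/7})\qquad\text{and}\qquad 0<\eta\le d^{-3/4}.$$
There is a finite family of MDPs with common states, actions and $d$-dimensional features, each satisfying Assumption 1, with the following property. For every online learner that uses at most $\exp(d^{\delta/7})$ transitions, there is a member of the family on which its output $\hat\pi$ satisfies
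$$
\mathbb E\big[V^*(s_0)-V^{\hat\pi}(s_0)\big]\;\ge\;\frac{d^{3/4-\delta}\,\eta}{1-\gamma}.
$$
The learner may know the family, use unlimited computation and return a history-dependent policy.

Call an exponent $a$ *attainable* if some online learner uses $\mathrm{poly}(d,H,1/\eta)$ transitions and has expected suboptimality $O(d^aH\eta)$ whenever Assumption 1 holds with $\eta\in(0,1]$.

**Corollary 1.** An exponent $a$ is attainable if and only if $a\ge3/4$.

On the MDPs of Theorem 2, a learner that can return to previously visited states reaches $\widetilde O(\sqrt d\,H\eta)$ with polynomially many samples (Weisz et al., 2022). The two access models are therefore separated by a factor of $d^{1/4-o(1)}$ in the floor.

**Corollary 2.** Consider undiscounted episodic MDPs with horizon $H$ and $d$ features per stage, where Assumption 1 holds with a separate parameter at each stage. Theorem 2 holds in this model. Theorem 1 holds with floor $324\,d^{3/4}H\eta$ and $\mathrm{poly}(d,H,1/\epsilon,\log(1/p))$ transitions.

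### 5.1 Discussion on the Exponent

Consider about $d$ candidates, each of which overestimates the value of its own policy. At each state, rank the candidates by their ranges and split the ranking at position $t$.

A candidate outside the top $t$ regards the state as no more important than $t$ other candidates do. Condition (b) for those others then limits its error on such states, to $O(d\tau/\sqrt t)$ on average.

Only $t$ candidates are in the top group at any one state. Their errors can therefore be tested together, and a rank argument limits them to $O(\sqrt{dt}\,\tau)$. The two bounds meet at $t=\sqrt d$.

The hard instances sit at this balance point. Each state matters to roughly a $1/\sqrt d$ fraction of the candidates. Every candidate predicts that one particular action avoids a steady loss of probability mass, and only one candidate is right.

## 6 Related Work

### 6.1 Technical Contribution Compared to Weisz et al. (2023)

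Weisz et al. (2023) gave the first online algorithm with polynomial sample complexity under linear $q^\pi$-realizability. It is also computationally inefficient. Their analysis tolerates small misspecification but does not identify the optimal floor.

We take the use of ranges from their work, and elimination by average Bellman error from Jiang et al. (2017). Progress through random sampling is in the spirit of Clarkson (1995). The new step in our upper bound is Lemma 2, which combines the range tests of different candidates.

Our lower bound hides one action among many, as do the $\sqrt d$ lower bounds of Lattimore et al. (2020) and Van Roy and Dong (2019). It hides rewards behind a chain with decaying signal, as do the lower bounds for linear $Q^*$ of Weisz et al. (2021) and Wang et al. (2021). The latter also separates online access from simulator access. Those two constructions control only $Q^*$. Ours must approximate the Q-function of every policy, with an error well below $d^{-1/2}$.

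### 6.2 Error Floors with Linear Function Approximation

| Access | Meaning of $\eta$ | Floor | Reference |
|---|---|---|---|
| Restarts from a G-optimal design | all-policy error | $\widetilde O(\sqrt d\,H^2\eta)$ | Lattimore et al. (2020) |
| Local simulator | all-policy error | $\widetilde\Theta(\sqrt d\,H\eta)$ | Yin et al. (2022); Weisz et al. (2022) |
| Offline, covariance coverage $C$ | all-policy error | $O(\sqrt{Cd}\,H\eta)$ | Zheng (2026) |
| Online | inherent Bellman error | $\widetilde O(\sqrt d\,H\eta)$ | Zanette et al. (2020) |
| **Online** | **all-policy error** | $O(d^{3/4}H\eta)$ and $\Omega(d^{3/4-\delta}H\eta)$ | **this work** |

Policy gradient methods with exploration bonuses, such as that of Agarwal et al. (2020), require the features to fit Q-functions that include the bonuses. Assumption 1 does not provide this. Computational aspects of online learning under $q^\pi$-realizability are studied by Mhammedi (2025), with a classification oracle, and by Ke et al. (2026), for deterministic transitions.

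## 7 Conclusion and Discussion

When features approximate the Q-functions of all policies, the best error floor reachable online with polynomially many samples has exponent $3/4$ in the dimension. Coverage coefficients can be removed from the floor entirely, but the $\sqrt d$ floor provided by a good restart distribution cannot be recovered by exploration.

Three questions remain.

1. We do not know whether a polynomial-time method, in particular a variant of NPG, attains the floor of Theorem 1.
2. The lower bound uses $\exp(d^{\Theta(\delta)})$ actions. The exponent may be smaller when there are few actions.
3. Theorem 1 uses Assumption 1 for policies that deviate from $\pi^*$ at one time step. Such policies are part of the standard finite-horizon assumption. If only stationary policies are approximated in a discounted MDP, Theorem 2 still applies, but we do not have a matching upper bound.

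## Appendix A. Standard Reinforcement Learning Results

**Proof of Lemma 1.** Let $c_+$ and $c_-$ be the positive and negative parts of $c$, and put
$$f_\pm(s)=\min_aQ^*(s,a)+c_\pm(s)\Delta^*(s).$$
Each $f_\pm(s)$ is the mean of $Q^*(s,\cdot)$ under a mixture of the best and worst actions at $s$. The Markov policy that uses this mixture at time 1 and $\pi^*$ afterwards has Q-function $r+\gamma Pf_\pm$. Both functions are within $\eta$ of the span of the features, and their difference is $\gamma P(c\Delta^*)$. ∎

**Lemma 3.** For every $\theta$, $\;V^{\pi_\theta}(s_0)=V_\theta(s_0)-H\,\mathsf D^{\pi_\theta}[B_\theta]$.

*Proof.* Along a trajectory of $\pi_\theta$ we have $\theta^\top\phi(z_t)=V_\theta(s_t)$. The discounted sum of the residuals therefore telescopes to $V_\theta(s_0)-\sum_t\gamma^tR_t$. Take expectations. ∎

## Appendix B. Algorithm

### B.1 The Candidates

We may assume $\eta\le1$, since otherwise the bound of Theorem 1 exceeds $H$. We may also assume that the features span $\mathbb R^d$. Choose $d$ feature vectors of maximal volume and use them as the coordinate basis. By Cramer's rule, $\|\phi(z)\|_\infty\le1$ for all $z$. Set
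$$
\tau_0=\frac{\epsilon}{243\,d^{3/4}H},\qquad \tau=4\eta+3\tau_0,\qquad
\mathcal N=\Big\{\theta\in\tfrac{\tau_0}{d}\mathbb Z^d:\ \max_z|\theta^\top\phi(z)|\le3H\Big\}.
$$
The basis vectors are features, so $|\mathcal N|\le(6dH/\tau_0+1)^d$. Rounding the parameter of $Q^*$ gives $\theta^\circ\in\mathcal N$ with
$$
\max_z|\phi(z)^\top\theta^\circ-Q^*(z)|\le\eta+\tau_0. \tag{1}
$$

### B.2 The Test Funct}ions

Fix an action $a_0$, and let $t=\lceil\sqrt d\rceil$. Consider a tuple $(\theta_k)_{k\in I}$ of elements of $\mathcal N$, where $I$ is an ordered set of size $4d$. Write
$$
\Delta_k=\Delta_{\theta_k},\qquad \psi_k(s)=\phi(s,\pi_{\theta_k}(s))-\phi(s,a_0),\qquad g_k=\theta_k^\top\psi_k .
$$
Then $0\le g_k\le\Delta_k$ and $|\theta_l^\top\psi_k|\le\Delta_l$.

Let $\mathrm{Top}(s)\subset I$ contain the $t$ indices with the largest $\Delta_k(s)$, with ties broken by index. Put $G_k(s)=g_k(s)\mathbf 1\{k\notin\mathrm{Top}(s)\}$. For each $l\in I$ define $X^l,Y^l:\mathcal S\to\mathbb R^I$ by
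$$
X^l_k(s)=\frac{\mathbf 1\{k\in\mathrm{Top}(s)\}\,\theta_l^\top\psi_k(s)}{\sqrt t},\qquad
Y^l_k(s)=\mathbf 1\{k\ne l\}\,\frac{\sqrt t}{2}\,\frac{G_k(s)\Delta_l(s)}{\sum_{j\in I\setminus\{k\}}\Delta_j(s)},
$$
with $0/0=0$. These satisfy
$$
\|X^l(s)\|_2\le\Delta_l(s),\qquad \|Y^l(s)\|_2\le\Delta_l(s),\qquad \sum_{l\in I}Y^l_k=\frac{\sqrt t}{2}G_k. \tag{2}
$$
The first and third statements are immediate. For the second, let $\Sigma=\sum_{j\in I}\Delta_j(s)$. If $k\notin\mathrm{Top}(s)$, then $\Delta_k(s)\le\Sigma/(t+1)\le\Sigma/2$. The denominator for such $k$ is therefore at least $\Sigma/2$, and $\sum_kG_k(s)^2\le\Sigma^2/t$.

Let $u(\sigma;v)\in[-1,1]$ be the function from Lemma 8 in Appendix E. The class $\mathcal C$ consists of all functions
$$
s\mapsto u\big(\sigma;\,Z(s)/\Delta_l(s)\big),
$$
over all tuples, $l\in I$, $Z\in\{X^l,Y^l\}$ and $\sigma\in\{\pm1\}^I$. It depends only on the features and the grid, and $\log|\mathcal C|=\widetilde O(d^2)$.

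### B.3 The Elimination Procedure

Set
$$
K=\big\lceil(10d+1)\log(2|\mathcal N|/p)\big\rceil,\qquad 
n=\big\lceil162H^2\tau_0^{-2}\log\big(40dK(|\mathcal C|+2)/p\big)\big\rceil,\qquad 
\Gamma=80d^{3/4}H\tau .
$$

**Algorithm 1.** Start with $U=\mathcal N$. Repeat the following for $K$ rounds, stopping early if $U$ is empty.

1. Draw $\theta_1,\dots,\theta_{10d}$ independently and uniformly from $U$.
2. For each $k$, let $E_k$ be the empirical distribution of $n$ fresh samples from $\mathsf D^{\pi_{\theta_k}}$. Set $\hat v_k=V_{\theta_k}(s_0)-H\,E_k[B_{\theta_k}]$.
3. Remove from $U$ every $\theta$ that is not $\tau$-consistent with $\{E_1,\dots,E_{10d}\}$, and every $\theta$ with $V_\theta(s_0)\le\max_k\hat v_k+\Gamma$.

Return the played policy with the largest estimate $\hat v$ over all rounds.

## Appendix C. Proof of Section 4

### C.1 Proof of Lemma 2

Suppose that $E_k[B_{\theta_k}]>80d^{3/4}\tau$ for all $k$. We derive a contradiction.

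**Step 1: Removing the linear part.** Let
$$x_k=E_k\big[(\phi(z),\phi(s',a_0),R)\big]\in\mathbb R^{2d+1}.$$
By Lemma 7, there is a set $J$ of $6d$ indices such that every $k$ in its complement $I$ satisfies
$$x_k=\sum_{j\in J}\alpha_{kj}x_j\qquad\text{for some }\alpha_k\in\mathbb R^J\text{ with }\|\alpha_k\|_2\le1.$$
Here $|I|=4d$, and we use the notation of Appendix B.2 for $(\theta_k)_{k\in I}$. For a function $f$ of the state and $k\in I$, define
$$
L_k(f)=\gamma\Big(\sum_{j\in J}\alpha_{kj}E_j[f(s')]-E_k[f(s')]\Big).
$$
Since $V_{\theta_k}=\theta_k^\top\phi(\cdot,a_0)+g_k$, the function $B_{\theta_k}+\gamma g_k(s')$ is linear in $(\phi(z),\phi(s',a_0),R)$. Together with condition (a), this gives
$$
L_k(g_k)=E_k[B_{\theta_k}]-\sum_{j\in J}\alpha_{kj}E_j[B_{\theta_k}]
>80d^{3/4}\tau-\sqrt{6d}\,\tau>77d^{3/4}\tau. \tag{3}
$$

**Step 2: Combining the tests.** We claim that for $l\in I$, $Z\in\{X^l,Y^l\}$ and $\lambda\in\mathbb R^I$ with $\lambda_l=0$,
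$$
\Big|\sum_{k\in I}\lambda_kL_k(Z_k)\Big|\le8\sqrt d\,\tau\|\lambda\|_2. \tag{4}
$$
First take $c\in\mathcal C$ and $\xi\in\mathbb R^I$ with $\xi_l=0$. The signed combination $\sum_k\xi_k\big(\sum_j\alpha_{kj}E_j-E_k\big)$ does not involve $E_l$, and it vanishes on every function $w^\top\phi(z)$. Condition (b) for $\theta_l$ therefore gives
$$
\Big|\sum_k\xi_kL_k(c\Delta_l)\Big|\le\tau\Big(\|\xi\|_1+\Big\|\sum_k\xi_k\alpha_k\Big\|_1\Big). \tag{5}
$$
Let $\sigma$ be uniform on $\{\pm1\}^I$. By (2), Lemma 8 and the definition of $\mathcal C$, there are $c_\sigma\in\mathcal C$ with $Z_k=\sqrt3\,\mathbb E_\sigma[\sigma_kc_\sigma\Delta_l]$ for all $k$. Apply (5) with $c=c_\sigma$ and $\xi_k=\sigma_k\lambda_k$, and average over $\sigma$. We have $\|\xi\|_1\le\sqrt{4d}\,\|\lambda\|_2$ and
$$
\mathbb E_\sigma\Big\|\sum_k\sigma_k\lambda_k\alpha_k\Big\|_1
\le\sqrt{6d}\,\Big(\sum_k\lambda_k^2\|\alpha_k\|_2^2\Big)^{1/2}\le\sqrt{6d}\,\|\lambda\|_2 .
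$$
Since $\sqrt3(2+\sqrt6)<8$, this proves (4).

**Step 3: Outside the top group.** For each $l$, apply (4) to $Y^l$ with $\lambda_k=\operatorname{sign}L_k(G_k)$ for $k\ne l$. Summing over $l$ and using (2),
$$
\sum_{k\in I}|L_k(G_k)|\le\frac2{\sqrt t}\cdot|I|\cdot8\sqrt d\,\tau\cdot\sqrt{4d}\le32\,d^{3/4}\tau\,|I| .
$$
Hence there is $I'\subset I$ of size $2d$ on which $|L_k(G_k)|\le64d^{3/4}\tau$. Define, coordinatewise,
$$y_k=L_k\big(\mathbf 1\{k\in\mathrm{Top}(\cdot)\}\psi_k\big)\in\mathbb R^d .$$
By (3),
$$
\theta_k^\top y_k=L_k(g_k)-L_k(G_k)>13d^{3/4}\tau\qquad\text{for }k\in I'. \tag{6}
$$

**Step 4: Inside the top group.** We have $\theta_l^\top y_k=\sqrt t\,L_k(X^l_k)$. Taking the supremum over unit vectors $\lambda$ in (4), and using $t\le2\sqrt d$,
$$
\Big(\sum_{k\in I\setminus\{l\}}(\theta_l^\top y_k)^2\Big)^{1/2}\le8\sqrt{dt}\,\tau<12d^{3/4}\tau. \tag{7}
$$
Consider the $2d\times2d$ matrix $W_{lk}=\theta_l^\top y_k/\theta_l^\top y_l$, indexed by $I'$. It has rank at most $d$ and unit diagonal. By (6) and (7), every row has squared norm less than 2. Therefore
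$$
4d^2=(\operatorname{tr}W)^2\le\operatorname{rank}(W)\,\|W\|_F^2<d\cdot4d ,
$$
a contradiction. ∎

### C.2 Proof of Theorem 1

**The candidate set becomes empty.** Condition on a nonempty $U$ at the start of a round. Imagine drawing $10d+1$ independent pairs $(\theta_k,E_k)$ as in steps 1 and 2. We claim that at least one $\theta_l$ would be removed if step 3 were applied with the other $10d$ pairs.

Suppose not, and let $l$ minimize $V_{\theta_l}(s_0)$. For every $k\ne l$,
$$V_{\theta_k}(s_0)\ge V_{\theta_l}(s_0)>\hat v_k+\Gamma,$$
which means that $E_k[B_{\theta_k}]>80d^{3/4}\tau$. Each of these $10d$ candidates is also $\tau$-consistent with the experiments of the others. This contradicts Lemma 2.

By symmetry, the last candidate is removed by the first $10d$ pairs with probability at least $1/(10d+1)$. This probability equals the expected fraction of $U$ removed in the round. After $K$ rounds,
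$$\mathbb E|U|\le|\mathcal N|\,e^{-K/(10d+1)}\le p/2 .$$
Thus $U$ is empty with probability at least $1-p/2$.

**The candidate $\theta^\circ$ is always consistent.** By (1) and the Bellman equation, $|\mathbb E[B_{\theta^\circ}\mid z]|\le2(\eta+\tau_0)$ for all $z$. Also $|\Delta_{\theta^\circ}-\Delta^*|\le2(\eta+\tau_0)$. For $c\in\mathcal C$, the vector $w_c$ from Lemma 1 therefore satisfies
$$
\big|\mathbb E[\gamma c(s')\Delta_{\theta^\circ}(s')-w_c^\top\phi(z)\mid z]\big|\le4\eta+2\tau_0\qquad\text{for all }z .
$$
Consider these $|\mathcal C|$ integrands, the residual $B_{\theta^\circ}$, and the residual of the candidate being played. Each is bounded in absolute value by $9H$ and is fixed before the samples are drawn. Apply Hoeffding's inequality and a union bound over at most $10dK$ experiments. With probability at least $1-p/2$, all their empirical means are within $\tau_0$ of the true means.

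On this event, $\theta^\circ$ is $\tau$-consistent in every round. By Lemma 3, every $\hat v_k$ is also within $H\tau_0$ of $V^{\pi_{\theta_k}}(s_0)$.

**Conclusion.** On both events $\theta^\circ$ is removed, and only the second rule of step 3 can remove it. Hence
$$
V^*(s_0)\le V_{\theta^\circ}(s_0)+\eta+\tau_0
\le V^{\hat\pi}(s_0)+H\tau_0+\Gamma+\eta+\tau_0
\le V^{\hat\pi}(s_0)+81d^{3/4}H\tau .
$$
The last term equals $324d^{3/4}H\eta+\epsilon$. Finally, $K=\widetilde O(d^2)$ and $n=\widetilde O(d^{7/2}H^4/\epsilon^2)$, and the expected number of transitions is at most $10dKnH$. ∎

## Appendix D. Proof of Section 5

In this appendix, implicit constants depend only on $\delta$, and $d$ is sufficiently large. Symbols from Appendices B and C are reused. Set
$$
q=\lceil d^{\delta/7}\rceil,\qquad n=\lceil e^{2q}\rceil,\qquad L=5q,\qquad M=\lceil14/\delta\rceil,
$$
$$
\xi=\frac{2^{-M}}{M-1},\qquad \varrho=\frac1{1+\xi},\qquad T=\Big\lceil\frac{2q}{\log(1+\xi)}\Big\rceil .
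$$
Then $T=\Theta(q)$, $T+1\le H$ and $\varrho^T\le e^{-2q}$. Let $m$ be the largest integer with
$$
(T+1)\big(1+m^2(q^3+2)\big)\le d, \tag{8}
$$
so that $m=\Theta(\sqrt d/q^2)$. We first use rewards of unit scale, and rescale them at the end.

### D.1 The Construction

The action set is $[n]$. We attach a set and a codeword to each action. The sets form a design in the sense of Nisan and Wigderson (1994).

**Lemma 4.** There are $m$-element sets $S_k\subset[m]^2$ and vectors $b_k\in\{\pm1\}^{q^3}$, for $k\in[n]$, such that for all $k\ne l$,
$$|S_k\cap S_l|\le L\qquad\text{and}\qquad|b_k^\top b_l|/q^3\le q^{-1/2}.$$

*Proof.* Independently for each $k$, let $S_k$ be the graph of a uniformly random function $[m]\to[m]$, and let $b_k$ be uniform. For a given pair, the first condition fails with probability at most $1/L!\le e^{-5q}$. The second fails with probability at most $2e^{-q^2/2}$. There are at most $4e^{4q}$ pairs. ∎

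**Densities that are linear up to a parity.** Give $\Omega=[q^3]^M\times\{\pm1\}^M$ the uniform probability measure, and write $\langle\cdot,\cdot\rangle$ for the inner product in $L^2(\Omega)$. For $\omega=(j,y)\in\Omega$ define
$$
\ell_k(\omega)=1+\frac1{M-1}\sum_{a=1}^My_ab_k(j_a),\qquad
\chi_k(\omega)=\prod_{a=1}^M\big(-y_ab_k(j_a)\big),\qquad
\mu_k=\ell_k+\frac{\chi_k}{M-1}.
$$
If exactly $v$ of the signs $y_ab_k(j_a)$ are positive, then $\ell_k=(2v-1)/(M-1)$ and $\chi_k=(-1)^v$. We use three properties.

- **(P1)** $\mu_k\ge0$ and $\mathbb E\mu_k=1$.
- **(P2)** $\ell_k$ is affine in $b_k$, has mean 1, and is negative only when $v=0$. Hence $\mathbb E(\ell_k)_-=\xi$ and $\mathbb E(\ell_k)_+=1/\varrho$.
- **(P3)** Each $\chi_k$ has unit norm. For $k\ne l$, $|\langle\chi_k,\chi_l\rangle|=|b_k^\top b_l/q^3|^M\le q^{-M/2}\le1/d\le1/m$.

**States.** The MDP cycles through layers $0,\dots,T$. Layer 0 contains only $s_0$. Each layer $h\ge1$ contains a dead state $\bot_h$ and live states $(h,i,\omega)$, with $i\in[m]^2$ and $\omega\in\Omega$.

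Action $k$ is *open* at $(h,i,\omega)$ if $i\in S_k$ and $\ell_k(\omega)>0$. At $s_0$ all actions are open, and at dead states none is.

**Transitions.** There is one MDP $\mathcal M_\kappa$ for each hidden action $\kappa\in[n]$. At a layer $h<T$, an open action $k$ leads to $(h+1,i,\omega)$ with probability
$$
\varrho\,\frac{\mathbf 1\{i\in S_k\}}{m\,|\Omega|}\times
\begin{cases}\mu_k(\omega),&k\ne\kappa,\\ (\ell_\kappa(\omega))_+,&k=\kappa.\end{cases}
$$
The remaining probability goes to $\bot_{h+1}$. An action that is not open always leads to $\bot_{h+1}$. From layer $T$, every action leads to $s_0$.

By (P1), an open action $k\ne\kappa$ reaches a live state with probability $\varrho$. By (P2), taking $\kappa$ where it is open leads with probability one to a live state where $\kappa$ is again open.

**Rewards.** An open action $k$ at layer $T$ earns $|S_k\cap S_\kappa|/m$. All other rewards are zero.

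**Features.** Let $u_1,\dots,u_n\in\mathbb R^{m^2}$ be the vectors given by Theorem 3 in Appendix E. Each layer has its own block of coordinates. In the block of its layer, a pair $(s,k)$ has feature vector
$$
\big(1,\ \mathbf 1_{S_k}\otimes(1,b_k),\ u_k\big)\quad\text{if $k$ is open at $s$},\qquad (1,0,0)\quad\text{otherwise}.
$$
All other blocks are zero. By (8) this uses at most $d$ coordinates, and we pad with zeros. The features do not depend on $\kappa$.

### D.2 The Approximation Error

**Lemma 5.** There is a constant $C_\delta\ge1$ such that every $\mathcal M_\kappa$ satisfies Assumption 1 with error $\eta_0=C_\delta\,q^{11/2}d^{-3/4}$.

*Proof.* Fix a Markov policy $\pi$ and a layer $h$. From every pair $z$ in that layer, the process returns to $s_0$ after exactly $T-h+1$ steps. Therefore
$$Q^\pi(z)=\gamma^{T-h}W(z)+\text{a constant depending only on }(\pi,h),$$
where $W(z)$ is the expected undiscounted reward before that return. The constant feature represents the second term.

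If the action is not open, then $W=0$ and the nonconstant features vanish. If action $k$ is open, then $W$ does not depend on the state, and we write $W(k)$. It suffices to approximate $W(k)$ by a linear function of $\big(\mathbf 1_{S_k}\otimes(1,b_k),u_k\big)$. For $h=T$ the representation is exact, so let $h<T$.

*The values are small where $\kappa$ is not open.* Let $f_i(\omega)\in[0,1]$ be the expected remaining reward in the cycle when $\pi$ continues from $(h+1,i,\omega)$. We claim that
$$
f_i(\omega)\le\beta:=TL/m\qquad\text{if $\kappa$ is not open at }(h+1,i,\omega). \tag{9}
$$
From a state where $\kappa$ is not open, each transition within the cycle enters a state where it is open with probability at most $L/m$, by Lemma 4. At most $T-1$ such transitions remain. If none succeeds, the final reward is at most $L/m$. This proves (9).

Put $a_i=1$ for $i\in S_\kappa$, and $a_i=\beta$ otherwise. Then $\|f_i\|_{L^2}\le a_i$, and
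$$
\sum_{i\in S_k}a_i\le2TL\quad(k\ne\kappa),\qquad\quad \sum_{i\in[m]^2}a_i\le2TLm. \tag{10}
$$

*The linear part.* Write
$$
W(k)=\frac\varrho m\sum_{i\in S_k}\langle\ell_k,f_i\rangle+e_k .
$$
By (P2), the first term is a linear function of $\mathbf 1_{S_k}\otimes(1,b_k)$. The remainders are
$$
e_k=\frac{\varrho}{m(M-1)}\sum_{i\in S_k}\langle\chi_k,f_i\rangle\quad(k\ne\kappa),\qquad
e_\kappa=\frac\varrho m\sum_{i\in S_\kappa}\langle(\ell_\kappa)_-,f_i\rangle .
$$
The action $\kappa$ is not open where $\ell_\kappa<0$. By (9), $0\le e_\kappa\le\beta$.

*The remainder.* By (P3) and Lemma 9, we can write
$$\langle\chi_k,f_i\rangle=a_i(x_{ik}+y_{ik}),\qquad |x_{ik}|\le\frac2{\sqrt m},\qquad\sum_ky_{ik}^2\le4.$$
Split $e=e'+e''$, where $e'$ collects the terms $x_{ik}$ and $e''$ collects the terms $y_{ik}$. For the hidden action set $e'_\kappa=0$ and $e''_\kappa=e_\kappa$. By (10),
$$\|e'\|_\infty\le4TL\,m^{-3/2}.$$
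By Cauchy–Schwarz and (10),
$$
\sum_{k\ne\kappa}(e''_k)^2\le\frac1{m^2}\sum_{k\ne\kappa}\Big(\sum_{i\in S_k}a_i\Big)\Big(\sum_{i\in S_k}a_iy_{ik}^2\Big)
\le\frac{2TL\cdot4\cdot2TLm}{m^2}=\frac{16T^2L^2}m .
$$
Thus $\|e''\|_2\le5TL/\sqrt m$. By Theorem 3, a linear function of $u_k$ approximates $e''_k$, uniformly in $k$, to within $O\big(\|e''\|_2\sqrt{\log n}/m\big)$. The total error is
$$O\big(TL\sqrt{\log n}\;m^{-3/2}\big)=O\big(q^{11/2}d^{-3/4}\big).\qquad∎$$

### D.3 The Cost of Exploration

**Lemma 6.** Let $\kappa$ be uniform on $[n]$. Every online learner that uses $N\le e^q$ transitions satisfies
$$\mathbb E\big[V^*(s_0)-V^{\hat\pi}(s_0)\big]\ge\frac H{8(T+1)}.$$

*Proof.* Always playing $\kappa$ earns reward 1 in every cycle. Since $T+1\le H$,
$$
V^*(s_0)\ge\frac{\gamma^T}{1-\gamma^{T+1}}\ge\frac H{4(T+1)} .
$$
Let $\mathcal M_0$ be the MDP with zero rewards in which every action $k$ uses the density $\mu_k$. Run the learner, restart, and then run its output policy. The runs in $\mathcal M_0$ and $\mathcal M_\kappa$ can be coupled to agree until action $\kappa$ is played or a live state of layer $T$ is entered. Until then, all rewards are zero.

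The run in $\mathcal M_0$ is independent of $\kappa$. Within its first $j$ transitions, it therefore plays $\kappa$ with probability at most $j/n$. It also makes at most $j$ departures from $s_0$, and each reaches a live state of layer $T$ with conditional probability at most $\varrho^T$. Consequently,
$$
\mathbb E\,V^{\hat\pi}(s_0)\le\sum_{t\ge0}\gamma^t(N+t+1)\Big(\frac1n+\varrho^T\Big)\le2H(N+H)e^{-2q}\le4He^{-q}.
$$
For large $d$, this is at most $H/(8(T+1))$. ∎

### D.4 Proof of Theorem 2

Multiply all rewards by $\eta/\eta_0$, which is at most 1 because $\eta\le d^{-3/4}$. By Lemma 5, the rescaled MDPs satisfy Assumption 1 with error $\eta$. By Lemma 6, for some $\kappa$ the expected suboptimality is at least
$$
\frac\eta{\eta_0}\cdot\frac H{8(T+1)}=\Omega\big(d^{3/4}q^{-13/2}H\eta\big)=\Omega\big(d^{3/4-13\delta/14}H\eta\big).
$$
This exceeds $d^{3/4-\delta}H\eta$ for large $d$. ∎

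### D.5 Proof of Corollary 1

Run Algorithm 1 with $\epsilon=p=\eta$. Abort and return any policy if it exceeds $1/\eta$ times the bound on its expected number of transitions. Failure and abortion together have probability at most $2\eta$, so they add at most $2H\eta$ to the expected suboptimality. Hence $3/4$ is attainable.

If $a<3/4$, choose $\delta\in(0,3/4)$ with $\delta<3/4-a$, and apply Theorem 2 with $H=d$ and $\eta=d^{-3/4}$. Any polynomial budget is eventually below $\exp(d^{\delta/7})$, so $a$ is not attainable. ∎

### D.6 Proof of Corollary 2

For the lower bound, unroll the cycles over $H$ stages. Lemma 5 holds with the same proof, and $W=0$ in an unfinished last cycle. The optimal return is at least $\lfloor H/(T+1)\rfloor\ge H/(2(T+1))$. The bound on the learner's return in Lemma 6 is unchanged.

For the upper bound, set $\gamma=1$ and build a grid and a test class for each stage. A candidate is now $\theta=(\theta^1,\dots,\theta^H)$, with $\theta^{H+1}=0$. Playing its greedy policy gives one experiment per stage, with residual
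$$(\theta^h)^\top\phi_h(z)-R-V_{\theta^{h+1}}(s').$$
The sum of the $H$ empirical mean residuals replaces $H\,E_k[B_{\theta_k}]$ in $\hat v_k$. Consistency is required stage by stage, using $\Delta_{\theta^{h+1}}$ in condition (b).

The proof of Lemma 2 applies at each stage, with $\psi_k$, $g_k$ and $\Delta_k$ built from $\theta_k^{h+1}$. Indeed, $\theta_k^h$ enters only through the linear part removed in Step 1.

Draw $10dH$ candidates per round, and adjust $K$ and $n$ accordingly. If each of $10dH$ candidates has total residual above $\Gamma$, then each has residual above $80d^{3/4}\tau$ at some stage. At least $10d$ of them share that stage, and Lemma 2 applies to these. The rest of Appendix C.2 is unchanged. ∎

## Appendix E. Standard Geometric Results

The first lemma constructs a volumetric spanner (Hazan and Karnin, 2016), by the exchange argument of Bhaskara et al. (2023).

**Lemma 7.** Let $x_1,\dots,x_{10d}$ span a space of dimension at most $3d$. There is a set $J$ of $6d$ indices such that every $x_k$ with $k\notin J$ equals $\sum_{j\in J}\alpha_jx_j$ for some $\alpha$ with $\|\alpha\|_2\le1$.

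*Proof.* Work in the span, and choose $J$ to maximize the determinant of $A=\sum_{j\in J}x_jx_j^\top$. Fix $k\notin J$ and let $A'=A+x_kx_k^\top$. Deleting $j\in J\cup\{k\}$ multiplies $\det A'$ by $1-\lambda_j$, where $\lambda_j=x_j^\top A'^{-1}x_j$.

By maximality, $\lambda_k$ is the smallest of these $6d+1$ numbers. Their sum is at most $3d$, so $\lambda_k<1/2$. Thus $x_k^\top A^{-1}x_k=\lambda_k/(1-\lambda_k)\le1$. Take $\alpha_j=x_j^\top A^{-1}x_k$, for which $\|\alpha\|_2^2=x_k^\top A^{-1}x_k$. ∎

**Lemma 8 (Dual form of Khintchine's inequality).** Let $\sigma$ be uniform on $\{\pm1\}^I$. For every $v\in\mathbb R^I$ with $\|v\|_2\le1$, there is a function $u(\cdot\,;v)$ with values in $[-1,1]$ such that $v=\sqrt3\,\mathbb E[\sigma\,u(\sigma;v)]$.

*Proof.* The vectors $\sqrt3\,\mathbb E[\sigma u(\sigma)]$ with $|u|\le1$ form a compact convex set. Its support function is $a\mapsto\sqrt3\,\mathbb E|a^\top\sigma|$. Hölder's inequality and $\mathbb E(a^\top\sigma)^4\le3\|a\|_2^4$ show that this is at least $\|a\|_2$. The set therefore contains the unit ball. ∎

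**Lemma 9.** Let $\chi_1,\dots,\chi_n$ be unit vectors with $|\langle\chi_k,\chi_l\rangle|\le1/m$ for $k\ne l$, and let $\|f\|\le1$. Then $(\langle\chi_k,f\rangle)_k=x+y$ with $\|x\|_\infty\le2/\sqrt m$ and $\|y\|_2\le2$.

*Proof.* Let $y$ keep the entries whose magnitude exceeds $2/\sqrt m$, and suppose there are $j$ of them. The Gram matrix of the corresponding $\chi_k$ has norm at most $1+j/m$. Hence $\|y\|_2^2\le1+j/m\le1+\|y\|_2^2/4$. ∎

The last result is the classical bound on the Kolmogorov width of the Euclidean ball, which we use without proof.

**Theorem 3 (Kashin, 1977; Garnaev and Gluskin, 1984).** There is an absolute constant $C$ with the following property. For all integers $1\le D\le n$ there are $u_1,\dots,u_n\in\mathbb R^D$ such that, for every $y\in\mathbb R^n$,
$$
\min_{w\in\mathbb R^D}\ \max_{k\in[n]}|y_k-w^\top u_k|\le C\|y\|_2\sqrt{\frac{\log(en/D)}D}.
$$
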